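# Independent Q-learning for wind farm control without contraction or timescale separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turbines in a wind farm interact through their wakes, yet letting each one run its own Q-learning algorithm works well in simulation. Bizon Monroc, Bušić, Dubuc and Zhu modeled the farm as a transition-independent Dec-POMDP. They proved weak convergence under a contraction assumption, a bound on the discount factor and a separation of the agents' timescales. We identify a property of an agent's own dynamics, *reciprocity*, that makes all three unnecessary. We use the entropy-regularized form of their iterates, with step sizes that compensate for unequal visit frequencies. Reciprocal agents converge almost surely to a single equilibrium, at any strength of interaction, discount factor and temperature, and with no relation between their learning rates. The condition is exact: any other agent fails to converge in some team whose remaining members are reciprocal. Yaw actuators are reciprocal, so the guarantee holds for every production function.

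## 1 Introduction

Independent learning is the simplest approach to cooperative multi-agent reinforcement learning (MARL): each agent runs a single-agent algorithm on its own observations. Wake steering is a natural application. Each turbine controls only its own yaw, while the production of the farm depends on all yaws through unknown aerodynamics.

Bizon Monroc et al. [1] cast this task as a transition-independent decentralized partially observable Markov decision process (Dec-POMDP). Their Theorem 1 gives weak convergence of local Q-learning under three conditions. The agents are ordered and learn on separate timescales. Once the faster agents have responded, the expected reward of each agent is $K$-Lipschitz in its own table. Finally, the discount factor satisfies $\beta\le 1-K$.

These conditions force the equilibrium to be unique. Take two stateless agents with actions $\pm1$, reward $Ra^1a^2$ and Boltzmann temperature $\tau$. The Lipschitz constant used in the proof is $R^2/\tau^2$. At $\beta=0.99$ the theorem thus needs $\tau\ge10R$, and the policies are almost uniform.

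Other convergence results make different restrictions. For independent chains, Etesami [6, 7] uses mirror descent on occupancy measures, with last-iterate convergence under variational stability. Jordan and Kamgarpour [12] learn approximate equilibria of potential games with decoupled dynamics. For local Q-iterates, the guarantees of [9] need weak coupling and those of [11] leave a nonvanishing error. The actor-critic methods of [5, 15] observe the global state. Without states, value-based learning converges in two-player partnership games [13] and in potential games [4].

With states, a shared reward does not by itself provide a potential. An agent *discounts* the consequences of its own actions, but affects its teammates through its *undiscounted* stationary distribution. We determine exactly when this mismatch is harmless. The Lyapunov function we obtain has a relative in diffusive mean-field games, whose discounted stationary equilibria are critical points of a free energy [10].

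**Contributions of the paper**

- We prove that **reciprocal agents converge almost surely to a single equilibrium**, without contraction, discount bound, timescale separation or genericity (Theorem 1).
- We prove that **reciprocity is necessary** for such a guarantee (Theorem 2).
- For arbitrary local dynamics in the contraction regime of [1], we obtain **almost sure instead of weak convergence** (Theorem 3).
- For reciprocal agents on a network, we **remove the acyclicity assumption** (Theorem 4).
- We show that **yaw control is reciprocal**, and that its limits are approximate equilibria of the long-run production for every discount factor (Corollary 1).

Section 2 sets up the model, Section 3 states the convergence results and Section 4 treats wind farms. Proofs are in the appendix.

## 2 Preliminaries: local learners with a shared reward

### 2.1 Transition-independent Dec-POMDP

There are $M$ agents. Agent $i$ has finite state and action spaces $S_i,A_i$, and observes only its own state, its own action and the reward. Let $\mathcal F_k$ be the history up to and including the global state $s_k$. Given $\mathcal F_k$, the agents draw their actions independently. The observed reward $r_k$ is bounded by a constant, and $\mathbb E[r_k\mid\mathcal F_k,a_k]=r(s_k,a_k)$. The discount factor is $\beta\in[0,1)$. The two standing assumptions of [1] hold throughout.

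**Assumption A1.** *Given $(\mathcal F_k,a_k)$, the state $s_{k+1}$ has law $\prod_iP^i(s^i_k,a^i_k,\cdot)$.*

**Assumption A2.** *Each local state chain is irreducible and aperiodic under every local policy with positive entries.*

### 2.2 Local Q-functions

Agent $i$ has a temperature $\tau_i>0$. For a table $Q^i\in\mathbb R^{S_i\times A_i}$, its soft value and its policy are
$$V^i(Q^i)(s)=\tau_i\log\sum_ae^{Q^i(s,a)/\tau_i},\qquad \phi^i(Q^i)(a\mid s)=e^{(Q^i(s,a)-V^i(Q^i)(s))/\tau_i}.$$
Let $\lambda^i(Q^i)$ be the invariant law of its state-action chain under this policy, and $\mu^i$ the state marginal. For $v\in\mathbb R^{S_i}$, write $(P^iv)(s,a)=\sum_{s'}P^i(s,a,s')v(s')$.

Given $Q=(Q^1,\dots,Q^M)$, let $\rho^i(Q)(s^i,a^i)$ be the mean of $r(s,a)$ when the other agents' pairs are drawn from $\prod_{j\ne i}\lambda^j(Q^j)$. Set
$$T^i(Q)=\rho^i(Q)+\beta P^iV^i(Q^i).$$
All these maps are real analytic.

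**Definition 1 (Equilibrium).** *A profile $Q$ is an equilibrium if $T^i(Q)=Q^i$ for all $i$.*

Each policy is then a smoothed discounted best response to the stationary behavior of the others. This is the notion of [1] for the entropic regularizer, with the entropy also counted in the future gain.

## 3 Almost sure convergence of independent Q-learning iterates

Agent $i$ plays $\phi^i(Q^i_k)$ and updates only the visited pair $c=(s^i_k,a^i_k)$:
$$Q^i_{k+1}(c)=(1-\alpha^i_k)Q^i_k(c)+\alpha^i_k\big[r_k+\beta V^i(Q^i_k)(s^i_{k+1})\big],\qquad \alpha^i_k=1-\prod_{j=\ell^i_k(c)+1}^{k}(1-\gamma^i_j).\tag{1}$$
Here $\ell^i_k(c)$ is the last visit to $c$ before time $k$, or $-1$ if there was none.

**Assumption A3.** *The learning rates $\gamma^i_k\in[0,1]$ are deterministic, $\sum_k\gamma^i_k=\infty$, and $\gamma^i_k\log k\to0$.*

This allows $\gamma^i_k=(k+1)^{-l_i}$ for any $l_i\in(0,1]$. The ratio between two agents' rates may be constant, vanish or oscillate.

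The iterates differ from those of [1] in two ways.

- The target is that of soft Q-learning [8]. It adds $\tau_i$ times the policy entropy to the *plain target* $\phi(Q)^{\mathsf T}Q$ of [1]. The plain target is not non-expansive [2], and Proposition 2 shows that Theorem 1 is false for it.
- The step size accumulates the rate since the last visit, so all entries of one table learn equally fast. This plays the role of the probability normalization in [13].

Both changes use only local information.

### 3.1 Reciprocal dynamics for independent Q-learning

A *reward space* of agent $i$ is an affine space of tables $\mathcal E_i=\psi^i+E_i$ whose direction $E_i$ contains every $P^iv$. A reward is *compatible* if $(s^i,a^i)\mapsto r(s,a)$ belongs to $\mathcal E_i$ for all $i$ and all $(s^{-i},a^{-i})$. Every reward is compatible with large enough spaces. The smallest choice, $E_i=\operatorname{range}P^i$, already admits all rewards
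$$r(s,a)=\mathbb E[f(s_{k+1})\mid s_k=s,a_k=a]+\sum_i\psi^i(s^i,a^i),\tag{2}$$
where $f$ is any function of the global state and the $\psi^i$ are private costs.

**Definition 2 (Reciprocity).** *Agent $i$ is reciprocal on $\mathcal E_i$ if*
$$\langle f,D\lambda^i(Q^i)g\rangle=\langle g,D\lambda^i(Q^i)f\rangle\qquad\text{for all }Q^i\in\mathcal E_i,\ f,g\in E_i.$$

For the smallest spaces, this says that raising the value of state $s$ changes the time spent in $s'$ exactly as much as raising the value of $s'$ changes the time spent in $s$. The condition involves neither $\beta$ nor the other agents.

**Proposition 1.** *An agent is reciprocal in each of the following cases.*

1. *(Reversible moves.) Action $a$ leads from $s$ to a state $t(s,a)$ with a fixed probability $p\in(0,1]$, and otherwise leaves the state unchanged. The reward space is $\psi+\operatorname{range}P$. The weights $W(s,s')=\sum_{a:t(s,a)=s'}e^{\psi(s,a)/\tau}$ satisfy $w(s)W(s,s')=w(s')W(s',s)$ for some positive $w$.*
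2. *(Noisy set-points.) $P(s,a,\cdot)$ does not depend on $s$, and the reward space consists of all functions of $a$.*
3. *(Two states.) The agent has two states and any kernel, and the reward space is $\psi+\operatorname{range}P$.*
4. *(Uncontrolled chain.) The agent has a single action.*

*For deterministic dynamics with reward space $\psi+\operatorname{range}P$, the balance condition in case 1 is also necessary.*

**Theorem 1.** *Suppose every agent is reciprocal on its reward space. Take any compatible reward, any $\beta\in[0,1)$, any initial tables and any rates satisfying A3. Then almost surely the iterates (1) converge, and their limit is an equilibrium.*

There may be several equilibria, possibly degenerate, and the limit may be random. The class of agents in Theorem 1 cannot be enlarged.

**Theorem 2.** *Suppose an agent is not reciprocal on its reward space. Let $\beta\in[0,1)$ and $\eta>0$. One can add four reciprocal agents, each with one state, two actions and a suitable temperature, so that the following holds. For some compatible shared reward, initial tables and rates satisfying A3, the policies generated by (1) fail to converge with probability at least $1-\eta$.*

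Non-reciprocal agents therefore need some further assumption, and that of [1] is one possibility. Work on a cube $[-D,D]^{\sum_i|S_i||A_i|}$ that contains $Q_0$ and is invariant under $T$ and (1). We say that *nested contraction* holds if there is $\varkappa<1$ such that, successively for $i=M,\dots,1$, the maps
$$Q^i\mapsto T^i\big(Q^{\le i},Z^{>i}(Q^{\le i})\big)$$
are $\varkappa$-contractions in the supremum norm for all $Q^{<i}$. Here $\zeta^i(Q^{<i})$ denotes the fixed point, $Z^{>M}$ is empty, and $Z^{>i-1}=(\zeta^i,Z^{>i}(Q^{<i},\zeta^i))$. The proof in [1, Appendix A.5] rests on this property, with $\varkappa=K+\beta$. We take the inequality $K+\beta<1$ to be strict, as a contraction argument requires.

**Theorem 3.** *For arbitrary local dynamics, assume nested contraction, A3, and $\gamma^i_k=o(\gamma^{i+1}_k)$ for $i<M$. Then the iterates converge almost surely to an equilibrium. The same holds if (1) and $T$ use the plain target, with any locally Lipschitz policy maps $\phi^i$ that have positive entries.*

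### 3.2 Reward decomposition on arbitrary networks

Suppose now that $r=\sum_jr^j$, where $r^j$ depends only on agent $j$ and its in-neighbors in a directed graph. In the NetworkMQL algorithm of [1], agent $i$ observes the sum $\bar r^i$ of its own component and those of its in- and out-neighbors. The guarantee there needs an acyclic graph, a contraction assumption and a ranking of the learning rates.

**Theorem 4.** *Theorem 1 remains true if each agent $i$ uses, in (1) and in $T^i$, a reward $\bar r^i$ such that $r-\bar r^i$ does not depend on $(s^i,a^i)$. In particular, it holds for neighborhood rewards on every directed graph.*

## 4 Consequences for wind farm control

We use the yaw dynamics of [1]. Turbine $i$ has $n_i$ ordered positions and actions $\{-1,0,+1\}$, and a move beyond an end position leaves the yaw unchanged. The reward has the form (2), with $f$ the production after the move and $\psi^i$ an optional actuation cost. Production may also depend on an unobserved, irreducible and aperiodic wind chain, which we treat as an extra agent with a single action.

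**Corollary 1.** *For all production functions, actuation costs, temperatures, discount factors and rates satisfying A3, the iterates (1) converge almost surely to an equilibrium. Without actuation costs, turbine $i$ cannot raise the long-run average production at the limit by more than*
$$\tau_i\Big(\beta\log3+\frac{1-\beta}{2}\log(3n_i)\Big)$$
*by switching to another stationary local policy.*

Since the temperatures are unrestricted, this bound can be made arbitrarily small without losing convergence. The entropy term in the target is needed even for these dynamics.

**Proposition 2.** *Let $\beta\in(0,1)$, and let (1) use the plain target with Boltzmann policies. Then the conclusion of Theorem 2 holds for a yaw actuator with three positions and reward space $\operatorname{range}P$.*

## 5 Conclusion

Reciprocity is the exact condition on local dynamics under which the iterates (1) converge for all compatible shared rewards and all admissible learning rates. In wind farms, convergence follows from the fact that yaw moves can be undone, whatever the structure of the wakes.

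Our results are asymptotic, and the limit need not be globally optimal. Like the formal setting of [1, Theorem 1], ours excludes an exogenous process that enters the tables of several agents. Observed time-varying wind and convergence rates are natural next questions.

## References

[1] C. Bizon Monroc, A. Bušić, D. Dubuc and J. Zhu. "Wind farm control with cooperative multi-agent reinforcement learning". In: *ARLET Workshop* (2024).

[2] K. Asadi and M. L. Littman. "An alternative softmax operator for reinforcement learning". In: *ICML* (2017).

[3] J. Ax. "On Schanuel's conjectures". In: *Annals of Mathematics* 93 (1971).

[4] P. Coucheney, B. Gaujal and P. Mertikopoulos. "Penalty-regulated dynamics and robust learning procedures in games". In: *Mathematics of Operations Research* 40 (2015).

[5] A. S. Donmez, Y. Arslantas and M. O. Sayin. "Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games". arXiv:2602.00606 (2026).

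[6] S. R. Etesami. "Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains". arXiv:2201.12224 (2022).

[7] S. R. Etesami. "Fully online decentralized learning in stochastic games with unknown independent chains". arXiv:2610.01181 (2026).

[8] T. Haarnoja, H. Tang, P. Abbeel and S. Levine. "Reinforcement learning with deep energy-based policies". In: *ICML* (2017).

[9] A. Hamed, J. R. Marden and J. S. Shamma. "Learning empirical evidence equilibria under weak environmental coupling". arXiv:2605.17848 (2026).

[10] F. Höfer. "Convergence of potential mean-field games via Lyapunov methods". arXiv:2604.17639 (2026).

[11] R. Jin et al. "Approximate global convergence of independent learning in multi-agent systems". arXiv:2405.19811 (2024).

[12] P. Jordan and M. Kamgarpour. "Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics". arXiv:2605.06377 (2026).

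[13] D. S. Leslie and E. J. Collins. "Individual Q-learning in normal form games". In: *SIAM Journal on Control and Optimization* 44 (2005).

[14] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

[15] C. Maheshwari, M. Wu, D. Pai and S. Sastry. "Independent and decentralized learning in Markov potential games". arXiv:2205.14590 (2022).

[16] M. Rosenlicht. "On Liouville's theory of elementary functions". In: *Pacific Journal of Mathematics* 65.2 (1976).

## A Appendix

We use the *curve selection lemma* [14]. If $x$ is in the closure of a set defined by finitely many real-analytic equations and inequalities, then there is a real-analytic arc $y(t)$, defined near $0$, with $y(0)=x$ and $y(t)$ in the set for small $t>0$.

We also use the following elementary fact, for $e_k\ge0$, $0<b\le1$ and rates as in A3:
$$e_{k+1}\le(1-b\gamma_k)e_k+\gamma_k\,o(1)\quad\Longrightarrow\quad e_k\to0.\tag{3}$$

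### A.1 Averaging of asynchronous iterates with Markovian noise

Define $\bar Q_0=Q_0$ and
$$\bar Q^i_{k+1}=(1-\gamma^i_k)\bar Q^i_k+\gamma^i_kT^i(Q_k).\tag{4}$$
Let $\bar\gamma=\sup_{i,k}\gamma^i_k\log(k+2)$. Call a random sequence *negligible* if it has two properties:

- it tends to $0$ almost surely whenever A3 holds;
- its supremum norm tends to $0$ in probability as $\bar\gamma\to0$, uniformly over such rates.

**Lemma 1.** *The sequence $Q_k-\bar Q_k$ is negligible. This also holds with agent-specific rewards, and for the variants in Theorem 3.*

*Proof.* We use the standard comparison with frozen policies (see, e.g., [7]). Constants $C$ depend only on the problem and on $Q_0$.

**Step 1: mixing.** Both targets satisfy $\|V^i(Q^i)\|_\infty\le\|Q^i\|_\infty+C$. The tables therefore stay in a fixed cube, on which the policies are bounded below and all our maps are Lipschitz. By A2 and Doeblin's argument there is $\theta<1$ such that:

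- given $\mathcal F_m$, a given local pair is unvisited during $[m,m+n)$ with probability at most $C\theta^n$;
- under any fixed table in the cube, a local chain is within $C\theta^n$ of its invariant law after $n$ steps.

Let $\mathcal G=\sup_{i,c,k}(k-\ell^i_k(c))/\log(k+2)$. A union bound gives $\mathbb P(\mathcal G>g)\le C\sum_k(k+2)^{g\log\theta}$. This tends to $0$ as $g\to\infty$, uniformly in the rates. Fix $n\ge1$ and put
$$\Delta_m=\max_{i,c}\sum_{j=\ell^i_m(c)+1}^{m+2n}\gamma^i_j .$$
On $\{\mathcal G\le g\}$ each sum has at most $g\log(m+2)+2n$ terms, and for $m\ge m_0(g)$ all their indices exceed $m/2$. Hence $\Delta$ is negligible. Also, $\Delta_m$ is $\mathcal F_m$-measurable and bounds every step size used during $[m,m+2n]$.

**Step 2: weighted averages.** Fix an agent, drop its index, and set
$$[\xi]_k=\sum_{j<k}\gamma_j\xi_j\prod_{j<t<k}(1-\gamma_t).$$
The weights sum to at most $1$, and each tends to $0$ as $k\to\infty$. So $[\xi]$ is negligible when $\xi$ is.

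It is also negligible when $\xi$ is a martingale difference sequence bounded by $C$. To see this, cut time into consecutive blocks $l=0,1,\dots$ on which $\sum\gamma_j\in[1,2]$. Let $\Xi_l$ be the largest absolute partial sum of $\gamma_j\xi_j$ in block $l$, and let $\delta_l=\sup_{j\ge l}\gamma_j\log(j+2)$. On that block, $\sum\gamma_j^2\le2\delta_l/\log(l+2)$. The maximal Azuma inequality gives
$$\mathbb P(\Xi_l>\eta)\le2(l+2)^{-\eta^2/(4C^2\delta_l)}.$$
Since $\delta_l\to0$ and $\delta_l\le\bar\gamma$, the sequence $\Xi$ is negligible. If $k-1$ lies in block $l_0$, summation by parts in each block gives $|[\xi]_k|\le2\sum_{l\le l_0}e^{l+1-l_0}\Xi_l$. Thus $[\xi]$ is negligible.

**Step 3: removing asynchrony.** Fix a pair $c$. Let $U_t$ be the bracketed target in (1) at time $t$, and let $\sigma(j)$ be the first visit to $c$ at or after $j$. Define
$$\tilde Q_0=Q_0(c),\qquad \tilde Q_{j+1}=(1-\gamma_j)\tilde Q_j+\gamma_jU_{\sigma(j)}.$$
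The choice of $\alpha_k$ gives $Q_k(c)=\tilde Q_{\ell_k(c)+1}$, by induction over visits. Hence $|Q_k(c)-\tilde Q_k|\le C\Delta_k$. Moreover, $\tilde Q_k-\bar Q_k(c)$ is the weighted average $[\,\cdot\,]_k$ of the sequence $U_{\sigma(j)}-T(Q_j)(c)$.

**Step 4: the mean target.** For $j\ge n$, put $m=j-n$, $\chi_j=\mathbf 1\{\sigma(j)\ge j+n\}$ and $Y_j=(1-\chi_j)U_{\sigma(j)}$. We claim that
$$\big|\mathbb E[Y_j\mid\mathcal F_m]-T(Q_j)(c)\big|\le C\theta^n+Cn^2\Delta_m.\tag{5}$$
The event $\{\sigma(j)=t\}$ is determined by $(\mathcal F_t,a_t)$, so we may replace $r_t$ by $r(s_t,a_t)$. During $[m,m+2n]$ all tables stay within $Cn\Delta_m$ of $Q_m$. Freezing them at $Q_m$ therefore changes the targets by at most $Cn\Delta_m$, and the law of the state-action path by at most $Cn^2\Delta_m$ in total variation.

In the frozen process the local chains are independent given $\mathcal F_m$, and $\sigma(j)$ is a stopping time of our agent's chain alone. Given $\sigma(j)=t$, its next state has law $P(c,\cdot)$, and the other agents' pairs are within $C\theta^n$ of their invariant laws. The frozen mean of $Y_j$ is thus $T(Q_m)(c)+O(\theta^n)$. This proves (5).

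Finally, put $\xi_j=Y_j-\mathbb E[Y_j\mid\mathcal F_{j-n}]$ and $\xi'_j=\chi_j-\mathbb E[\chi_j\mid\mathcal F_{j-n}]$. Both are $\mathcal F_{j+n}$-measurable. Splitting $j$ by its residue modulo $2n$ writes each as a sum of $2n$ bounded martingale difference sequences. So $[\xi]$ and $[\xi']$ are negligible. By (5),
$$|U_{\sigma(j)}-T(Q_j)(c)-\xi_j|\le C\chi_j+C\theta^n+Cn^2\Delta_{j-n},\qquad\chi_j\le\xi'_j+C\theta^n.$$
The terms $j<n$ contribute a negligible amount. Hence $|Q_k(c)-\bar Q_k(c)|$ is at most $C\theta^n$ plus a negligible sequence. Since $n$ is arbitrary, the lemma follows. ∎

### A.2 Response of the invariant distribution

Fix one agent and $Q\in\mathcal E$, and let $\pi=\phi(Q)$. Put $(\Pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$, so that $DV(Q)=\Pi$. The transition matrix of the state-action chain is $B=P\Pi$, and it maps $E$ into $E$. Define
$$J(f,g)=\langle f,D\lambda(Q)g\rangle,\qquad J_\beta(f,g)=J(f,(I-\beta B)^{-1}g),$$
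$$\Gamma(f,g)=\tau^{-1}\sum_s\mu(s)\operatorname{Cov}_{\pi(\cdot\mid s)}\big(f(s,\cdot),g(s,\cdot)\big).$$
The kernel $N$ of $\Gamma$ in $E$ consists of the tables in $E$ that do not depend on the action. It contains the constants and does not depend on $Q$.

**Lemma 2.** *For each $\beta\in[0,1)$, the form $J_\beta$ is symmetric on $E$ if and only if $\Gamma(Bu,v)=\Gamma(u,Bv)$ for all $u,v\in E$. In that case $BN\subset N$, and $J=J_0$ induces an inner product on $E/N$.*

*Proof.* Differentiating $\langle\lambda,h-P\Pi h\rangle=0$ in the direction $g$ gives
$$J((I-B)h,g)=\Gamma(h,g).\tag{6}$$
All three forms vanish when either argument is constant. By A2, $B$ has spectral radius less than $1$ on $E/\mathbb R\mathbf 1$. Modulo constants, any $f,g\in E$ can therefore be written as $f=(I-B)(I-\beta B)u$ and $g=(I-B)(I-\beta B)v$ with $u,v\in E$. By (6), $J_\beta(f,g)=\Gamma((I-\beta B)u,(I-B)v)$. Expanding,
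$$J_\beta(f,g)-J_\beta(g,f)=(1-\beta)\big[\Gamma(Bu,v)-\Gamma(u,Bv)\big].$$
This proves the equivalence.

Suppose the condition holds. If $u\in N$, then $\Gamma(Bu,\cdot)=0$ on $E$, so $Bu\in N$. Thus $B$ induces a self-adjoint operator on $(E/N,\Gamma)$ with spectral radius less than $1$. By (6), $J=\Gamma((I-B)^{-1}\cdot,\cdot)$ on $E/N$, and this form is positive definite. ∎

**Proof of Proposition 1.** In case 1, write $Q=\psi+Pq$ and consider the probability law
$$\lambda(s,a)=\frac{w(s)}{\mathcal Z(q)}\exp\frac{\psi(s,a)+pq(s)+pq(t(s,a))}{\tau}.\tag{7}$$
Its conditional law given $s$ is $\phi(Q)$. Under it the pair $(s,t(s,a))$ has a symmetric law, so it is the invariant law. Moreover,
$$\langle\lambda,Pv\rangle=\langle\mu,v\rangle=\frac{\tau}{2p}D\log\mathcal Z(q)v .$$
Hence $J(Pv,Pv')$ is a multiple of the Hessian of $\log\mathcal Z$, and is symmetric.

In case 2, the action marginal of $\lambda$ is the gradient of $\tau\log\sum_ae^{Q(a)/\tau}$. In case 3, $E/\mathbb R\mathbf 1$ has dimension at most one. In case 4, $J=0$.

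For the last statement, take $Q=\psi$ and let $\hat P=\Pi P$ be the state transition matrix. Determinism gives $\tau\Gamma(Pv,Pv')=\langle v,v'\rangle_\mu-\langle\hat Pv,\hat Pv'\rangle_\mu$. Since $BP=P\hat P$, telescoping yields
$$\operatorname{Cov}_\mu(v,v')=\tau\sum_{n\ge0}\Gamma(B^nPv,B^nPv').$$
Under reciprocity, Lemma 2 now shows that $\hat P$ is self-adjoint in $L^2(\mu)$. This is the balance condition with $w(s)=\mu(s)/\sum_{s'}W(s,s')$. ∎

### A.3 Isolation of the equilibria

To avoid a genericity assumption, we apply the differential-algebraic method of Ax [3].

**Lemma 3.** *For any rewards, possibly agent-specific, $T$ has finitely many fixed points.*

*Proof.* Let $\mathcal M$ be the field of germs at $0$ of complex meromorphic functions of $t$, with derivative $g\mapsto g'$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. We use two facts from [3], as presented in [16, §1].

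- **(F1)** There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(f\,dg)=f'\,dg+f\,d(g')$.
- **(F2)** If $\sum_jc_j\,dg_j/g_j=dv$ with $c_j\in\mathbb C$ linearly independent over $\mathbb Q$, then $v$ and all $g_j$ are constant.

For arbitrary $c_j\in\mathbb C$, the identity in (F2) still forces both sides to vanish. This follows by expanding the $c_j$ in a $\mathbb Z$-basis of the group they generate.

Use the coordinates $u_{i,c}=e^{Q^i(c)/\tau_i}$. The fixed point equations read $\Lambda_\nu(u)=\rho_\nu(u)$, where for $\nu=(i,c)$,
$$\Lambda_\nu(u)=\tau_i\log u_{i,c}-\beta\tau_i\sum_{s'}P^i(c,s')\log\sum_au_{i,(s',a)}.$$
By Cramer's rule each $\rho_\nu$ is rational in $u$, with no pole at positive $u$. The Jacobian of $\Lambda$ is invertible, since in the coordinates $Q$ it has diagonal blocks $I-\beta B^i$ and no others.

The fixed points form a compact set. If it is infinite, curve selection gives a nonconstant analytic arc $u(t)$ of fixed points. Regard the coordinates of this arc as elements of $\mathcal M$, and let $\mathcal W\subset\Omega$ be the $\mathcal M$-span of the $du_\nu$.

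Let $\vartheta_\nu$ be obtained from $\Lambda_\nu$ by replacing each $\log g$ with $dg/g$. Put $\omega_\nu=\vartheta_\nu-d\rho_\nu(u)\in\mathcal W$. The Jacobian is invertible, so the $\vartheta_\nu$ span $\mathcal W$. Choose a basis $(\vartheta_\nu)_{\nu\in\mathcal I}$.

The $\mathcal M$-linear functional $\iota:dg\mapsto g'$ annihilates every $\omega_\nu$, because the equations hold along the arc. Since $\mathcal L(dg/g)=d(g'/g)$, we also have $\mathcal L\omega_\nu=d(\iota\omega_\nu)=0$.

Suppose $(\omega_\nu)_{\nu\in\mathcal I}$ is linearly dependent over $\mathcal M$. Take a shortest relation $\sum f_\nu\omega_\nu=0$, with one coefficient equal to $1$. Applying $\mathcal L$ gives the shorter relation $\sum f'_\nu\omega_\nu=0$, so all $f_\nu$ are constant. Then (F2) gives $\sum f_\nu\vartheta_\nu=0$, a contradiction.

These $\omega_\nu$ therefore form a basis of $\mathcal W$, and $\iota$ vanishes on $\mathcal W$. Thus $u'=0$, contradicting the choice of the arc. ∎

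### A.4 Convergence with unrelated learning rates

**Lemma 4.** *Let $X=X_1\times\dots\times X_M$ be a product of Euclidean spaces, and let $L:X\to\mathbb R$ and $F^i:X\to X_i$ be real analytic. Assume:*

*(a) $\langle\nabla_iL,F^i\rangle>0$ wherever $F^i\ne0$, and $\nabla_iL=0$ wherever $F^i=0$;*

*(b) for every set $I$ of agents and every $x^{-I}$, the equations $F^i(x^I,x^{-I})=0$, $i\in I$, have finitely many solutions $x^I$.*

*Then every bounded sequence satisfying $x^i_{k+1}=x^i_k+\gamma^i_k(F^i(x_k)+o(1))$, with $0\le\gamma^i_k\to0$, converges.*

*Proof.* Consider integer intervals $[a_n,b_n]$ with $a_n\to\infty$ on which $|x_k-x|\le\varrho$. Say that $y$ *follows $x$ within $\varrho$* if such intervals exist with $x_{a_n}\to x$ and $x_{b_n}\to y$. Say that $y$ *precedes $x$ within $\varrho$* if they exist with $x_{a_n}\to y$ and $x_{b_n}\to x$.

**Claim.** Every $x$ has a radius $\varrho(x)>0$ such that, for $y\neq x$:

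- $L(y)>L(x)$ if $y$ follows $x$ within $\varrho(x)$;
- $L(y)<L(x)$ if $y$ precedes $x$ within $\varrho(x)$.

We prove both parts together, by induction on the size of $I(x)=\{i:F^i(x)=0\}$. Write $I=I(x)$.

*Agents outside $I$ move in cones.* By (a), there is $\theta>0$ such that for every $j\notin I$ the vector $F^j(x)$ is interior to the closed convex cone
$$\mathcal C_j=\{v:\langle\nabla_jL(x),v\rangle\ge\theta|v|\}.$$
For small $\varrho$ and large $k$, the increment of $x^j_k$ lies in $\mathcal C_j$ whenever $|x_k-x|\le\varrho$. So every $y$ that follows $x$ within $\varrho$ satisfies $y^j-x^j\in\mathcal C_j$.

*An exceptional set stays away from $x$.* Let
$$\mathcal B=\{y\ne x:\ F^i(y)=0\ (i\in I),\ \ y^j-x^j\in\mathcal C_j\ (j\notin I),\ \ L(y)\le L(x)\}.$$
If $x$ were in its closure, curve selection would give an arc $y(t)$ from $x$ into $\mathcal B$. By (b), $y^{-I}(t)$ is not constant. Thus $y^{-I}(t)=x^{-I}+t^pv+O(t^{p+1})$ for some $p\ge1$, with $v\ne0$ and $v^j\in\mathcal C_j$. By (a), the agents in $I$ do not contribute to the derivative of $L$ along the arc. Hence, for small $t>0$,
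$$\frac d{dt}L(y(t))=pt^{p-1}\Big(\sum_{j\notin I}\langle\nabla_jL(x),v^j\rangle+O(t)\Big)>0.$$
This contradicts $L(y(t))\le L(x)$. We may therefore shrink $\varrho$ so that the closed ball of radius $\varrho$ misses $\mathcal B$, and $F^j\ne0$ on it for all $j\notin I$.

*The induction step.* Suppose $y\ne x$ follows $x$ within $\varrho$ along intervals $[a_n,b_n]$, and $L(y)\le L(x)$. Let $\mathcal Y$ be the compact set of accumulation points of all sequences $x_{k_n}$ with $k_n\in[a_n,b_n]$. It contains $x$ and $y$, so $L$ has a minimizer $z\ne x$ on $\mathcal Y$.

The point $z$ follows $x$ within $\varrho$, satisfies $L(z)\le L(x)$, and is not in $\mathcal B$. Therefore $I(z)\subsetneq I$. If $I$ is empty, this is already a contradiction. Otherwise the claim holds at $z$.

Pass to a subsequence with $x_{k_n}\to z$, and fix $0<\varrho'<\min(\varrho(z),|z-x|)$. Go backward from $k_n$ for as long as $|x_k-z|\le\varrho'$. For large $n$ this stops before reaching $a_n$. The increments tend to $0$, so the stopping points accumulate at some $z'\in\mathcal Y$ with $|z'-z|=\varrho'$. This point precedes $z$ within $\varrho(z)$, so $L(z')<L(z)$. That contradicts minimality and proves the first part.

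The second part is the same argument with time reversed and $(L,F)$ replaced by $(-L,-F)$. It uses the first part at a point with smaller $I$. The claim is proved.

Now let $x$ maximize $L$ over the limit points of $(x_k)$. If $x_k\not\to x$, the sequence leaves some ball of radius $\varrho\le\varrho(x)$ about $x$ infinitely often. Stopping just before the exits gives a limit point $y\ne x$ that follows $x$ within $\varrho$. Then $L(y)>L(x)$, a contradiction. ∎

### A.5 Proof of Theorems 1 and 4

We treat the rewards $\bar r^i$ of Theorem 4, which include $\bar r^i=r$. Put $F^i(Q)=T^i(Q)-Q^i$. By compatibility, $T^i$ takes values in $\mathcal E_i$, so $F^i(Q)\in E_i$ when $Q^i\in\mathcal E_i$.

**The potential.** Reciprocity says that the one-form $\langle\lambda^i,dQ^i\rangle$ is closed on the affine space $\mathcal E_i$. It is therefore the differential of an analytic function $G^i$. Let $\Phi(Q)$ be the mean of $r$ under $\prod_i\lambda^i(Q^i)$, and define on $\prod_i\mathcal E_i$
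$$L(Q)=\Phi(Q)+\sum_i\Big[\big\langle\lambda^i(Q^i),\,\beta P^iV^i(Q^i)-Q^i\big\rangle+(1-\beta)G^i(Q^i)\Big].$$
The gradient of $\Phi$ with respect to $\lambda^i$ differs from $\rho^i$ by a constant table. Using $\langle\lambda^i,B^ig\rangle=\langle\lambda^i,g\rangle$, we obtain for $g\in E_i$
$$D_iL(Q)g=J^i(F^i,g)+\langle\lambda^i,\beta B^ig-g\rangle+(1-\beta)\langle\lambda^i,g\rangle=J^i(F^i,g).\tag{8}$$

**Passing to a quotient.** Adding $g\in N_i$ to $Q^i$ changes no policy. It leaves $F^j$ unchanged for $j\ne i$, and changes $F^i$ by $(\beta B^i-I)g$, which lies in $N_i$ by Lemma 2. By (8), it leaves $L$ unchanged. So $L$ and $F$ induce analytic maps on $X=\prod_i\mathcal E_i/N_i$. Condition (a) of Lemma 4 follows from (8) and Lemma 2.

For condition (b), suppose $F^i(Q)\in N_i$ for all $i\in I$. Add $(I-\beta B^i)^{-1}F^i(Q)\in N_i$ to each such $Q^i$. The class in $X$ is unchanged, and now $F^i=0$ for $i\in I$. This is an equilibrium of the problem with agents $I$ whose rewards are averaged over the fixed laws $\lambda^{-I}$. By Lemma 3 there are finitely many.

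**Convergence.** Run (4) from an initial point of $\prod_i\mathcal E_i$, and call the result $\hat Q_k$. It is bounded and stays in $\prod_i\mathcal E_i$. Since $\sum_k\gamma^i_k=\infty$, we have $\hat Q_k-\bar Q_k\to0$. By Lemma 1, almost surely $\hat Q_k-Q_k\to0$, and so
$$\hat Q^i_{k+1}=\hat Q^i_k+\gamma^i_k\big(F^i(\hat Q_k)+o(1)\big).$$
By Lemma 4, the class of $\hat Q_k$ in $X$ converges. Hence the policies converge, and $\rho^i(\hat Q_k)$ has a limit $\rho^i_*$.

Let $Q^i_*$ be the fixed point of the $\beta$-contraction $\rho^i_*+\beta P^iV^i(\cdot)$. Then $\|\hat Q^i_k-Q^i_*\|_\infty$ satisfies (3) with $b=1-\beta$, so $Q_k\to Q_*$. By continuity $\rho^i(Q_*)=\rho^i_*$, and $Q_*$ is an equilibrium. ∎

### A.6 Proof of Theorem 2

Call the given agent $0$, and choose $Q_*\in\mathcal E_0$ at which $J$ is not symmetric. By Lemma 2, there are $b_1,b_2\in E_0$ for which the matrix $\mathsf A=(J_\beta(b_j,b_l))_{j,l}$ is not symmetric. Subtracting constants and rescaling, we may assume $\langle\lambda(Q_*),b_j\rangle=0$ and $\|\mathsf A\|_2<1$. Write $\mathsf A=\mathsf A_s+\mathsf A_a$ for its symmetric and antisymmetric parts. The nonzero $2\times2$ matrix $\mathsf A_a$ is invertible.

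**A planar field.** With $\tanh$ acting coordinatewise, let
$$h(y)=(\kappa I+\mathsf A_a)\tanh y-y .$$
For $\kappa=1$ and $y\ne0$, we have $\langle\tanh y,h(y)\rangle=|\tanh y|^2-\langle y,\tanh y\rangle<0$. So the origin is the only zero.

This remains true for $\kappa>1$ close to $1$. Otherwise there are nonzero zeros $y_n$ with $\kappa_n\downarrow1$. They are bounded, hence tend to $0$, and then $y_n/|y_n|$ accumulates in $\ker\mathsf A_a$, which is impossible.

Fix such a $\kappa$. Since $\langle y,h(y)\rangle=(\kappa-1)|y|^2+O(|y|^4)$, there are $\varrho,\theta>0$ with
$$\langle y,h(y)\rangle\ge\theta|y|\quad(\varrho\le|y|\le2\varrho),\qquad|h(y)|\ge2\theta\quad(|y|\ge\varrho).\tag{9}$$

**The team.** Add one-state agents $1,\dots,4$ with actions $\pm1$. They are reciprocal by case 2 of Proposition 1. Agents $1,2$ have temperature $\varepsilon^2$, and agents $3,4$ have temperature $1$. Let $\Sigma=(\kappa I-\mathsf A_s)^{1/2}$ and $\rho_*=Q_*-\beta PV(Q_*)$. The reward
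$$r=\rho_*(s^0,a^0)+\varepsilon\sum_{j=1}^2a^j\big[b_j(s^0,a^0)+\Sigma_{j1}a^3+\Sigma_{j2}a^4\big]$$
is compatible. Agents $0,3,4$ use the rate $\gamma_k=g/(k+1)$, and agents $1,2$ use $\delta\gamma_k$.

For $j\ge1$ put $d^j=(\bar Q^j(+1)-\bar Q^j(-1))/2$. Set $y=(d^1,d^2)/\varepsilon^2$, $z=(d^3,d^4)$ and $m=\tanh y$. For $m\in[-1,1]^2$, let $Q(m)$ solve
$$Q=\rho_*+\varepsilon(m_1b_1+m_2b_2)+\beta PV(Q).$$
By the implicit function theorem, $Q(m)$ is smooth and $\langle\lambda(Q(m)),b_j\rangle=\varepsilon(\mathsf Am)_j+O(\varepsilon^2)$. Start from $|y_0|=\varrho$, $z_0=\varepsilon\Sigma m_0$ and $Q^0_0=Q(m_0)$.

**The averaged dynamics.** Work on the event $\sup_k\|Q_k-\bar Q_k\|\le\eta'$. Up to errors of size $C_\varepsilon\eta'$, recursion (4) moves the variables, at their respective rates, toward the following targets:

- $\bar Q^0$ toward $\rho_*+\varepsilon(m_1b_1+m_2b_2)+\beta PV(\bar Q^0)$ plus a constant table;
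- $z$ toward $\varepsilon\Sigma m$;
- $y_j$ toward $\varepsilon^{-1}\big[\langle\lambda(\bar Q^0),b_j\rangle+(\Sigma\tanh z)_j\big]$.

Let $\operatorname{sp}(Q)=\max Q-\min Q$. The map $PV$ is non-expansive for this seminorm, because its derivative is a stochastic matrix. Therefore $e_k=\operatorname{sp}(\bar Q^0_k-Q(m_k))+|z_k-\varepsilon\Sigma m_k|$ satisfies
$$e_0=0,\qquad e_{k+1}\le(1-(1-\beta)\gamma_k)e_k+C_\varepsilon\gamma_k(\eta'+\delta).$$
Thus $e_k\le C_\varepsilon(\eta'+\delta)/(1-\beta)$. Since $\mathsf A+\Sigma^2=\kappa I+\mathsf A_a$, it follows that
$$y_{k+1}=y_k+\delta\gamma_k(h(y_k)+\xi_k),\qquad|\xi_k|\le C\varepsilon+C'_\varepsilon(\eta'+\delta),$$
where $C$ does not depend on $\varepsilon$.

Choose $\varepsilon$, and then $\eta'$ and $\delta$, so that $|\xi_k|\le\theta$. Then choose $g$ so small that the steps of $y_k$ have length at most $\varrho$ and, by Lemma 1, our event has probability at least $1-\eta$.

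**Non-convergence.** By (9), $|y_{k+1}|\ge|y_k|$ whenever $\varrho\le|y_k|\le2\varrho$. Hence $|y_k|\ge\varrho$ for all $k$. If $y_k\to y$, then (9) gives $\langle h(y),y_{k+1}-y_k\rangle\ge\theta^2\delta\gamma_k$ for large $k$. This is impossible, since $\sum\gamma_k=\infty$. The tables are bounded and $Q_k-\bar Q_k\to0$ almost surely, so the policies of agents $1,2$ do not converge. ∎

### A.7 Proof of Theorem 3

Fixed points of uniform contractions with Lipschitz dependence on a parameter are Lipschitz in that parameter. So all the maps $\zeta^i$ and $Z^{>i}$ are Lipschitz.

Work on the almost sure event $Q_k-\bar Q_k\to0$. We show by downward induction on $i$ that $\bar Q^{>i}_k-Z^{>i}(\bar Q^{\le i}_k)\to0$. For $i=M$ there is nothing to prove.

Assume the statement for $i$. The increments of $\zeta^i(\bar Q^{<i}_k)$ are $o(\gamma^i_k)$. By (4) and nested contraction, $e_k=\|\bar Q^i_k-\zeta^i(\bar Q^{<i}_k)\|_\infty$ satisfies (3) with $b=1-\varkappa$. Hence $e_k\to0$, which gives the statement for $i-1$.

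For $i=0$ it says that $Q_k\to Z^{>0}$. This point is a fixed point of $T$ by construction. ∎

### A.8 Proofs for wind farm control

**Proof of Corollary 1.** The yaw graph is a path with loops, so A2 holds. The balance equations are solved by $w(s+1)=w(s)W(s,s+1)/W(s+1,s)$. Proposition 1 and Theorem 1 give convergence.

Now let $\psi=0$, so that we may take $w=1$. Fix a turbine, with limit table $Q=Pq$ and policy $\pi$. At the limit, $\rho=P(q-\beta V)$. After a unilateral deviation, the long-run production is $\langle\lambda',\rho\rangle$ for some invariant state-action law $\lambda'$, with state marginal $\mu'$. By invariance and (7),
$$\tau\langle\lambda',\log\lambda\rangle=2\langle\mu',q\rangle-\tau\log\mathcal Z,\qquad\tau\langle\lambda',\log\pi\rangle=\langle\mu',q-V\rangle.$$
Therefore
$$\langle\lambda',\rho\rangle=\frac{1-\beta}2\,\tau\log\mathcal Z+\tau\Big\langle\lambda',\frac{1-\beta}2\log\lambda+\beta\log\pi\Big\rangle.$$
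The last term is never positive. For $\lambda'=\lambda$ it is at least $-\tau\big(\frac{1-\beta}2\log(3n_i)+\beta\log3\big)$, by the usual bounds on entropy. ∎

**Proof of Proposition 2.** The plain target is $v(Q)=V(Q)-\tau H(Q)$, where $H_s$ is the entropy of $\pi(\cdot\mid s)$. Its derivative has entries
$$\pi(a\mid s)\big[1+(Q(s,a)-v(Q)(s))/\tau\big].$$
On the convex open set $\{\operatorname{sp}Q<\tau\}$ this is a stochastic matrix.

Take $Q_*$ in this set and repeat Appendix A.6 with $v$ in place of $V$. The implicit function theorem supplies $Q(m)$ for small $\varepsilon$. For small $\varepsilon,\eta',\delta$, the bound on $e_k$ keeps $\bar Q^0_k$ in the set, by induction on $k$. It remains only to find $Q_*$ at which $J(f,(I-\beta P\,Dv)^{-1}g)$ is not symmetric on $E$.

Substitute $f=(I-\beta P\,Dv)u$ and $g=(I-\beta P\,Dv)u'$. The form becomes
$$J(u,u')-\beta J(Bu,u')+\beta\tau\sum_s(DH_s\,u)(D\mu_s\,u').$$
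The first two terms are symmetric, by reciprocity and (6). So it suffices to show that $\sum_sd\mu_s\wedge dH_s\ne0$ at points arbitrarily near $Q=0$.

Take $Q=Pq$ with $q=\tau(x,0,y)$. Expanding (7) and the entropies gives
$$\mu_1=\tfrac13\big(1+x-\tfrac23y\big)+O(|(x,y)|^2),\qquad H_1-H_2=-\tfrac19(xy-y^2)+O(|(x,y)|^3).$$
The formulas for $\mu_3$ and $H_3-H_2$ follow by exchanging $x$ and $y$. Since $\sum_sd\mu_s=0$,
$$\sum_sd\mu_s\wedge dH_s=\Big(-\tfrac7{81}(x-y)+O(x^2+y^2)\Big)\,dx\wedge dy .$$
This is nonzero for $y=0$ and small $x\ne0$. ∎
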